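# Linear transformers converge cubically without extra width, and GD++ sits in a spurious basin

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear transformers trained on random linear regression are observed to run GD++, a gradient method that whitens the covariates as it goes. Ahn, Cheng, Daneshmand and Sra showed that GD++ weights have arbitrarily small gradient at every depth, and their experiments suggested that these weights are globally optimal. We ask: *is GD++ the best algorithm that this architecture can run?* For deep networks and long prompts, it is not. With $L$ layers and $n$ examples, the best GD++ network has loss $\Theta(n^{-(2^L-1)})$, and the loss has local minima at this level. Yet in every dimension $d\ge5$, the same parameter class reaches loss $n^{-\Omega(3^L)}$, with one head and no spare coordinates. The better algorithm uses the inner products between features as memory. We also determine the logarithm of the optimal loss up to a factor depending only on $d$, uniformly over all sufficiently large $n$ and $L$.

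## 1 Introduction

In-context learning is the ability of a trained model to solve a new task from examples in its prompt. Linear regression has become the standard test case, because there one can identify the algorithm that the forward pass carries out (Garg et al., 2022; Akyürek et al., 2023; von Oswald et al., 2023).

Ahn et al. (2023) approached this through the loss landscape of linear transformers. For one layer, they proved that a step of preconditioned gradient descent is globally optimal. For many layers, they found approximate critical points that alternate gradient steps with a transformation of the covariates, which is the GD++ algorithm of von Oswald et al. (2023). Their three-layer experiments converge to such points. They suggested that these points might be global optima, and asked how suboptimal a critical point can be.

There are good reasons to expect GD++ to be optimal. It respects the symmetry of the data, and it converges quadratically, like Newton's method (Vladymyrov et al., 2024). A faster iteration would seem to need room for intermediate results, and every coordinate of every token is already occupied by data. We show that a faster iteration fits nevertheless.

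***Summary of the main results.***

- We determine the global optimum on a logarithmic scale. For $d\ge5$ it is $\binom{n+3^L}{n}^{-\Theta_d(1)}$. As long as $3^L$ is a small fraction of $n$, adding $d^2+d+2$ layers is worth at least as much as unlimited width and unlimited heads (Theorem 1).
- We show that the optimal loss of isotropic weights, which include GD++, is $\Theta(n^{-(2^L-1)})$ (Theorem 2). Among the matrix-valued weights of Ahn et al., GD++ is surrounded by a loss barrier that gradient flow cannot cross (Theorem 3).
- We construct weights in that same class whose order of accuracy triples with each layer (Theorem 4). Hence the basin of GD++ is spurious in deep networks, by a factor $n^{\Omega_d(3^L)}$ (Corollary 1).

### 1.1 Related works

Global optimality for one layer is due to Ahn et al. (2023), Mahankali et al. (2023) and Zhang et al. (2023). Results for deeper networks typically restrict the weights. Gatmiry et al. (2024a) analyze a preconditioner shared across layers, and Bordelon et al. (2026) derive scaling laws for reduced parameterizations. Ott (2026) finds a skew-symmetric component in the optimal shared preconditioner. We study untied layers that also update the covariates.

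A second line of work concerns Newton's method. Fu et al. (2024) and Giannou et al. (2024) implement it in enlarged embeddings; the latter use two layers, two heads and width $4d$ per step. Vladymyrov et al. (2024) prove that GD++ reaches accuracy $\epsilon$ in $O(\log\kappa+\log\log(1/\epsilon))$ layers, where $\kappa$ is the condition number. They also report that trained isotropic and trained full weights perform alike. To our knowledge, their quadratic rate was the best known without extra width. The fact that $L$ layers compute polynomials of degree at most $3^L$ is standard (Levine et al., 2020), and Gatmiry et al. (2024b) prove a worst-case depth lower bound of $\Omega(\log\kappa)$. Our lower bound concerns the Gaussian population loss.

Our construction combines classical ingredients: orthogonalization without fractions (cf. Erlingsson et al., 1996), the cubic iteration for reciprocals (see Altman, 1960), and the inversion of many numbers through their product (Montgomery, 1987). Computing in occupied memory is the theme of Ben-Or and Cleve (1992) and Buhrman et al. (2014). Bringmann et al. (2018) show that taking limits can strengthen narrow algebraic programs. The new point here is to fit a cubic step into one single-head layer while preserving all $d$ features.

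## 2 Setting: deep linear transformers over random linear regression

***Data distribution.*** We use the setting of Theorem 4 of Ahn et al. (2023). Fix $\Sigma\succ0$ and $n\ge d$. Draw $x^{(1)},\dots,x^{(n+1)}\sim\mathcal N(0,\Sigma)$ and $w\sim\mathcal N(0,\Sigma^{-1})$ independently in $\mathbb R^d$. With $y^{(i)}=w^\top x^{(i)}$, the prompt is
$$Z_0=\begin{bmatrix}x^{(1)}&\cdots&x^{(n)}&x^{(n+1)}\\ y^{(1)}&\cdots&y^{(n)}&0\end{bmatrix}.$$

***Architecture and loss.*** With the mask $M=\mathrm{diag}(I_n,0)$, the layers are
$$Z_{\ell+1}=Z_\ell+\tfrac1nP_\ell Z_\ell M Z_\ell^\top Q_\ell Z_\ell,\qquad \ell=0,\dots,L-1.$$
The prediction is $-[Z_L]_{d+1,n+1}$, and the in-context loss is
$$f=\mathbb E\big([Z_L]_{d+1,n+1}+w^\top x^{(n+1)}\big)^2 .$$

***Parameter classes.*** The *block class* is the most general multi-layer class analyzed by Ahn et al.:
$$P_\ell=\begin{bmatrix}B_\ell&0\\0&1\end{bmatrix},\qquad Q_\ell=\begin{bmatrix}A_\ell&0\\0&0\end{bmatrix},\qquad A_\ell,B_\ell\in\mathbb R^{d\times d}.\tag{1}$$
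The *GD++ set* $\mathcal S$ is the subset with $A_\ell=a_\ell\Sigma^{-1}$ and $B_\ell=b_\ell I$. Their Theorem 4 states that $\inf_{\mathcal S}\|\nabla_{A,B}f\|=0$. The *isotropic class* $\mathcal I\supset\mathcal S$ consists of $P_\ell=\mathrm{diag}(b_\ell I,p_\ell)$ and $Q_\ell=\mathrm{diag}(a_\ell\Sigma^{-1},q_\ell)$.

***Goal: comparing GD++ with the global optimum.*** Let $\mathrm{OPT}_{\rm block}(L)$ be the infimum of $f$ over (1), and $\mathrm{OPT}_{\rm full}(L)$ its infimum over all $P_\ell,Q_\ell$. Let $\mathrm{OPT}_{\rm poly}(L)$ be the least loss of any predictor that is a polynomial of degree at most $3^L$ in $Z_0$. Since each layer is cubic, this last benchmark covers $L$-layer linear transformers of any width and with any number of heads. Table 1 lists our results.

| Result | Parameters | Regime | Guarantee |
|---|---|---|---|
| Theorem 1 | block, full, polynomial | $d\ge5$, all large $n,L$ | optimal loss $\binom{n+3^L}{n}^{-\Theta_d(1)}$ |
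| Theorem 2 | $\mathcal S$, $\mathcal I$ | $n\to\infty$ | optimal loss $\Theta(n^{-(2^L-1)})$ |
| Theorem 3 | block | $n\to\infty$ | a basin at that level |
| Theorem 4 | block | $d\ge5$ | cubic convergence |

*Table 1: Overview of the results.*

***Whitening.*** Let $D=\mathrm{diag}(\Sigma^{1/2},1)$. The substitution $Z\mapsto D^{-1}Z$, $P\mapsto D^{-1}PD$, $Q\mapsto DQD$ preserves the loss and maps each class to its counterpart for $\Sigma=I$. We assume $\Sigma=I$ from now on.

## 3 The global optimum for a multi-layer transformer

Throughout, let $\Delta=d^2+d+1$.

**Theorem 1 (Optimal loss).** *For every $d\ge5$ there are $c,n_0>0$, depending only on $d$, such that the following hold for all $n\ge n_0$.*

*(i) For every $L\ge\Delta$,*
$$\binom{n+3^L}{n}^{-1}\le \mathrm{OPT}_{\rm poly}(L)\le\mathrm{OPT}_{\rm full}(L)\le\mathrm{OPT}_{\rm block}(L)\le\binom{n+3^L}{n}^{-c}.$$

*(ii) For every $L$ with $3^L\le cn$, we have $\mathrm{OPT}_{\rm block}(L+\Delta+1)\le \mathrm{OPT}_{\rm poly}(L)$.*

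The proof is in Appendix B. The theorem describes two regimes.

- For $3^L\le n/2$, the quantity $\log(1/\mathrm{OPT})$ has order $3^L\log(n/3^L)$. The loss falls doubly exponentially with depth.
- For $3^L\ge2n$, it has order $n\log(3^L/n)$. The loss now falls only exponentially, because a polynomial cannot handle the rare prompts whose covariates are nearly dependent.

## 4 Multi-layer transformers with isotropic parameters

Let $S=\frac1n\sum_{i\le n}x^{(i)}x^{(i)\top}$. In the block class, the loss is governed by a matrix of polynomials in the entries of $S$.

**Lemma 1 (Forward pass as a polynomial recursion).** *Under (1), let $T_0=R_0=I$ and*
$$S_\ell=T_\ell ST_\ell^\top,\qquad T_{\ell+1}=(I+B_\ell S_\ell A_\ell)T_\ell,\qquad R_{\ell+1}=R_\ell(I+ST_\ell^\top A_\ell T_\ell).\tag{2}$$
*Then $f=\mathbb E\|R_L\|_F^2$.*

Appendix D has the proof. We call $R_L$ the *residual*. Its *order* is its order of vanishing at $S=I$. Since $S-I$ has size $n^{-1/2}$, a fixed residual of order $k$ has loss $\Theta(n^{-k})$.

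### 4.1 Warm-up: the Newton–Schulz point

Let $\theta^\star\in\mathcal S$ be the parameter with $A_\ell=-(9/4)^\ell I$ and $B_\ell=I/3$. At this point the matrices $E_\ell=(9/4)^\ell S_\ell-I$ satisfy
$$E_{\ell+1}=-\tfrac34E_\ell^2+\tfrac14E_\ell^3,\qquad R_L=\prod_{\ell<L}(-E_\ell).\tag{3}$$
This is the Newton–Schulz iteration. Its residual has order exactly
$$K:=2^L-1.$$
No isotropic weights improve on this rate, even if they are unbounded and tuned to $n$.

**Theorem 2 (Isotropic weights converge quadratically).** *Fix $d,L\ge1$. As $n\to\infty$, both $\inf_{\mathcal S}f$ and $\inf_{\mathcal I}f$ are $\Theta(n^{-K})$.*

### 4.2 A basin around GD++

We now allow arbitrary matrices in (1). We omit $B_{L-1}$ from the parameter $\theta$, since it does not affect the loss.

**Theorem 3 (Loss barrier).** *Fix $d,L\ge1$. There are a closed ball $\mathcal U$ around $\theta^\star$ in the block class and constants $c,C>0$ such that, for all large $n$,*
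$$f(\theta^\star)\le Cn^{-K},\qquad \min_{\mathcal U}f\ge cn^{-K},\qquad \min_{\partial\mathcal U}f\ge cn^{1-K}.\tag{4}$$
*Moreover, for all large $n$:*

*(i) The loss has a local minimizer $\theta_n$ in the block class with $f(\theta_n)=\Theta(n^{-K})$, and $\theta_n\to\theta^\star$.*

*(ii) Gradient flow started in the open neighborhood $\{\theta\in\operatorname{int}\mathcal U: f(\theta)<cn^{1-K}\}$ of $\theta^\star$ never leaves $\mathcal U$.*

*(iii) The set $\mathcal S\cap\mathcal U$ contains an exact critical point of the loss on the block class.*

Part (iii) shows that the infimum in Theorem 4 of Ahn et al. is attained for long prompts, a point they left open.

Theorems 2 and 3 are proved in Appendix C. The main step is to show that every small perturbation of $\theta^\star$ lowers the order of the residual. Taking determinants turns the noncommutative product in (2) into a product of scalar polynomials, which can then be examined one layer at a time.

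## 5 Multi-layer transformers beyond Newton's method

Outside this basin, the block class contains a faster algorithm.

**Theorem 4 (Cubic convergence without extra width).** *Let $d\ge5$, $L\ge\Delta$ and $N=3^{L-\Delta}\le n$. Then*
$$\mathrm{OPT}_{\rm block}(L)\le (CN/n)^N,$$
*where $C$ depends only on $d$. For fixed $d$ and $L$, loss $O(n^{-N})$ is achieved by weights bounded by a polynomial in $n$.*

The algorithm, given in Appendix A, has three phases.

1. It makes the $d$ features orthogonal over the prompt, without dividing. The off-diagonal entries of their Gram matrix are then zero. A number can be stored in such an entry by adding a multiple of one feature to another, and both features remain recoverable.
2. Least squares on orthogonal features needs only the reciprocals of their squared norms. These can all be obtained from the reciprocal of one product $g_0$. The network approximates $1/g_0$ by the iteration $1-g\mapsto(1-g)^3$, using one layer per step.
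3. It recovers the individual reciprocals and removes each feature's contribution to the labels.

Only the second phase grows with the required accuracy.

**Corollary 1 (GD++ is not globally optimal).** *Fix $d\ge5$ and $L\ge3\Delta$. For all large $n$, no isotropic parameter is a global minimizer, and the local minimizers of Theorem 3 are spurious. The loss at each of these points exceeds $\mathrm{OPT}_{\rm block}(L)$ by a factor $\Omega\big(n^{3^{L-\Delta}-2^L+1}\big)$.*

*Proof.* We have $3^{L-\Delta}\ge9^{L/3}>2^L$. Combine Theorems 2, 3 and 4. ∎

## 6 Discussion

In a deep linear transformer with long prompts, GD++ has the best rate among isotropic weights and is protected by a loss barrier. Near-optimal weights, however, break the symmetry of the data and converge at a higher order. Two directions remain open.

**Shallow networks and high dimension.** Corollary 1 requires depth of order $d^2$, which is 93 layers for $d=5$. It does not decide global optimality in the three-layer experiments of Ahn et al., or for $d\le4$. We do not know the smallest depth at which order $2^L-1$ can be exceeded, or the sharp constant in the exponent of Theorem 1.

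**Training and regularization.** Our weights grow with $n$, so the quadratic rate could still be optimal under a norm constraint. Theorem 3 concerns the block class and does not say how likely a random initialization is to enter the basin. It would be interesting to know whether any practical training method finds a cubic algorithm.

# Appendix

Constants $c,C>0$ may change from line to line. They depend only on $d$ in Appendices A and B, and on $d,L$ in Appendix C. For a matrix, $\|\cdot\|$ is the operator norm.

## A Proofs for the cubic construction

### A.1 Rewriting a layer as an instruction

A *state* is a pair $(T,R)$ of $d\times d$ matrices whose entries are polynomials in the entries of the symmetric matrix $S$. Let $\mathcal C_L$ be the closure of the set of states $(\Gamma T_L,R_L)$, where $(T_L,R_L)$ comes from (2) and $\Gamma$ is an invertible constant matrix.

The degrees are at most $3^L$, so this closure is taken in a finite-dimensional space, on which $\mathbb E\|R\|_F^2$ is continuous. By Lemma 1,
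$$\mathrm{OPT}_{\rm block}(L)\le\mathbb E\|R\|_F^2\qquad\text{for all }(T,R)\in\mathcal C_L.\tag{5}$$

**Lemma 2.** *Let $(T,R)\in\mathcal C_L$, let $\Lambda,A,B\in\mathbb R^{d\times d}$ and let $\gamma\in\mathbb R$. Then $(\Lambda T,R)\in\mathcal C_L$, and*
$$\big((\Lambda+BTST^\top A)T,\ \ R(I+\gamma ST^\top AT)\big)\in\mathcal C_{L+1}.$$

*Proof.* By continuity we may assume that $(T,R)=(\Gamma T_L,R_L)$, that $\Lambda$ is invertible, and that $\gamma\ne0$. The first claim is then immediate. For the second, append the layer
$$A_L=\gamma\,\Gamma^\top A\Gamma,\qquad B_L=\gamma^{-1}\Gamma^{-1}\Lambda^{-1}B\Gamma.\tag{6}$$
By (2), the stated pair equals $(\Lambda\Gamma T_{L+1},R_{L+1})$. ∎

Write $x_1,\dots,x_d$ for the rows of $T$ and $y$ for a generic row of $R$. For row vectors put $\langle a,b\rangle=aSb^\top$. Lemma 2 provides three instructions. Within an instruction, all right-hand sides are evaluated before any row changes.

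- **Linear move (no layer).** Replace the $x_i$ by constant linear combinations of themselves.
- **Attention move (one layer).** Choose a key $k$, a query $q$ and values $v_1,\dots,v_d$, each a constant linear combination of the $x_i$. Set
$$x_i\leftarrow\textstyle\sum_j\Lambda_{ij}x_j+\langle v_i,k\rangle q,\qquad y\leftarrow y+\gamma\langle y,k\rangle q.$$
This is Lemma 2 with $A$ of rank one. We take $\gamma=0$ unless an update of $y$ is displayed.
- **Gram–Schmidt move (one layer).** For $i\ne j$, set $x_j\leftarrow\langle x_i,x_i\rangle x_j-\langle x_i,x_j\rangle x_i$. Here $\Lambda=I-e_je_j^\top$, $B=e_je_i^\top$, $A=e_ie_j^\top-e_je_i^\top$ and $\gamma=0$.

### A.2 The construction

**Proposition 1.** *Let $d\ge5$, let $\nu\ge0$ be an integer, and put $N=3^\nu$. If $(T,I)\in\mathcal C_{L}$, then $\mathcal C_{L+\nu+\Delta}$ contains a state whose residual satisfies, for every symmetric $S$,*
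$$\|R\|_F\le(2+\|S\|+\|T\|)^C\,\big(C\rho(1+\rho)^C\big)^N,\qquad \rho=\|TST^\top-I\|.\tag{7}$$

*Proof.* Throughout, $T$ denotes the initial matrix and $x_i$ the current rows.

***1. Orthogonalizing the features ($d(d-1)/2$ layers).*** For $i=1,\dots,d-1$ in turn, apply the Gram–Schmidt move for every $j>i$. Call the resulting rows $u_1,\dots,u_d$. They satisfy $\langle u_i,u_j\rangle=0$ for $i\ne j$, identically in $S$ and $T$.

Put $s_i=\langle u_i,u_i\rangle$ and $p_j=s_js_{j+1}\cdots s_d$. Each $s_i$ is a fixed polynomial in the entries of $TST^\top$, equal to $1$ when $TST^\top=I$. Define
$$v=p_2u_1,\qquad g_0=\langle v,v\rangle=s_1p_2^2,\qquad \epsilon=1-g_0.$$
Then $|\epsilon|\le C\rho(1+\rho)^C$.

***2. Loading the memory ($d$ layers).*** Fix $\delta\neq0$. In one layer set
$$x_1\leftarrow\langle x_5,x_5\rangle x_1,\qquad x_5\leftarrow x_5+\delta x_1.$$
For each $j\notin\{1,5\}$, use one layer to set $x_1\leftarrow\langle x_j,x_j\rangle x_1$. Now $x_1=v$. In one more layer set
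$$x_2\leftarrow x_2+x_1,\qquad x_i\leftarrow3^{-\nu}x_i+\langle x_1,x_1\rangle x_1\quad(i=3,4).$$
The rows now have the following form, with $t=0$ and $h_0=1$:
$$x_1=h_tv,\qquad x_2=u_2+v,\qquad x_i=3^{t-\nu}u_i+g_tv\ \ (i=3,4),\qquad g_t=g_0h_t.\tag{8}$$
In addition, $x_5=u_5+\delta u_1$ and $x_i=u_i$ for $i>5$.

***3. The cubic iteration ($\nu$ layers).*** Repeat the following attention move $\nu$ times, with key $k=3x_2-x_4$ and query $x_1$:
$$x_1\leftarrow3x_1-\langle x_1,k\rangle x_1,\qquad x_i\leftarrow3x_i-\langle x_3,k\rangle x_1\quad(i=3,4).$$
Suppose (8) holds. Then $k=(3-g_t)v+3u_2-3^{t-\nu}u_4$. Since $v,u_2,u_3,u_4$ are pairwise orthogonal,
$$\langle x_1,k\rangle=g_t(3-g_t),\qquad\langle x_3,k\rangle x_1=g_t(3-g_t)g_0h_tv=g_t^2(3-g_t)v.$$
Hence (8) holds at $t+1$, with $h_{t+1}=h_t(3-3g_t+g_t^2)$ and $1-g_{t+1}=(1-g_t)^3$. The final values $h=h_\nu$ and $g=g_\nu$ are therefore
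$$h=1+\epsilon+\dots+\epsilon^{N-1},\qquad 1-g=\epsilon^N.\tag{9}$$

The state now depends on $\nu$ only through $h$, and the remaining instructions do not involve $\nu$. To analyze them, regard $h$ and the entries of $S$ and $T$ as independent variables, and put $g=g_0h$. Write $\equiv$ for congruence modulo $1-g$ in this polynomial ring. Since $hs_1p_2^2\equiv1$, every $s_i$ is invertible modulo $1-g$.

***4. Eliminating the first feature (3 layers).*** First set $y\leftarrow y-\langle y,x_1\rangle x_2$. This multiplies $\langle y,u_1\rangle$ by $1-hp_2^2s_1=1-g$, so afterwards $\langle y,u_1\rangle\equiv0$.

Next set $x_i\leftarrow x_i-\langle x_3,x_2\rangle x_1$ for $i=2,3,4$. The subtracted row is $g^2v$, so afterwards $x_i\equiv u_i$ for these $i$.

Finally set $x_1\leftarrow\delta^{-1}\langle x_5,x_1\rangle x_2$. The coefficient is exactly $hp_2s_1$, so $x_1\equiv p_2^{-1}u_2$.

At this point $\delta$ appears in the state only through $x_5=u_5+\delta u_1$. The sets $\mathcal C_\ell$ are closed, so we may put $\delta=0$.

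***5. Eliminating the other features.*** We run stages $j=2,\dots,d$. At the start of stage $j$,
$$x_1\equiv p_j^{-1}u_j,\qquad x_i\equiv u_i\ \ (i\ge j),\qquad\langle y,u_i\rangle\equiv0\ \ (i<j).\tag{10}$$
Step 4 gives this for $j=2$. For $j<d$, the stage uses $d-j+2$ layers.

(a) In one layer set $x_{j+1}\leftarrow x_{j+1}+x_1$ and $x_1\leftarrow\langle x_{j+1},x_{j+1}\rangle x_1$. Then set $x_1\leftarrow\langle x_i,x_i\rangle x_1$ for $i=j+2,\dots,d$. Now $x_1\equiv s_j^{-1}u_j$ and $x_{j+1}\equiv u_{j+1}+p_j^{-1}u_j$.

(b) In one layer, with key $x_1$ and query $x_j$, set
$$y\leftarrow y-\langle y,x_1\rangle x_j,\qquad x_1\leftarrow\langle x_{j+1},x_1\rangle x_j.$$
Now $\langle y,u_i\rangle\equiv0$ for all $i\le j$, and $x_1\equiv p_j^{-1}u_j$ again.

(c) Make the linear move $x_{j+1}\leftarrow x_{j+1}-x_1$, which restores $x_{j+1}\equiv u_{j+1}$. Then set $x_1\leftarrow\langle x_1,x_j\rangle x_{j+1}$. This gives (10) for $j+1$.

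Stage $d$ is the single layer $y\leftarrow y-\langle y,x_1\rangle x_d$. After it, $\langle y,u_i\rangle\equiv0$ for every $i$.

***6. Bounding the residual.*** Apart from Step 3, the number of layers is
$$\tfrac{d(d-1)}2+d+3+\sum_{j=2}^{d-1}(d-j+2)+1=d^2+d+1=\Delta.$$
Let $U$ be the matrix with rows $u_i$. We have shown that $RSU^\top\equiv0$. Since $USU^\top=\mathrm{diag}(s_i)$, the determinant of $SU^\top$ is invertible modulo $1-g$. Hence $R\equiv0$, that is,
$$R=(1-g)\,\Psi(S,T,h)$$
for a polynomial matrix $\Psi$ that depends only on $d$. Substitute (9). The bounds $|h|\le(1+|\epsilon|)^N$ and $|\epsilon|\le C\rho(1+\rho)^C$ then give (7). ∎

### A.3 Proof of Theorem 4

Apply Proposition 1 to $(I,I)\in\mathcal C_0$ with $\nu=L-\Delta$. Then $\rho=\|S-I\|$, and after enlarging $C$ we have $\|R\|_F\le(C\rho(1+\rho)^C)^N$.

Each entry of $S-I$ is an average of $n$ independent centered subexponential variables. Bernstein's inequality gives $(\mathbb E\rho^p)^{1/p}\le C(\sqrt{p/n}+p/n)$ for all $p\ge1$. For $N\le n$, Cauchy–Schwarz yields
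$$\mathbb E\|R\|_F^2\le C^N(\mathbb E\rho^{4N})^{1/2}\big(\mathbb E(1+\rho)^{CN}\big)^{1/2}\le(CN/n)^N.$$
The first claim follows from (5).

To bound the weights, fix $d,L$ and run the whole construction with a small $\delta>0$. Replace every $\Lambda$, including those of linear moves, by $\Lambda+\eta I$. Replace every $\gamma=0$ by $\eta>0$. Each original $\Lambda$ is triangular with nonnegative diagonal, so the new ones are invertible and (6) produces actual weights.

The resulting residual is polynomial in $\eta,\delta,\delta^{-1}$. At $\eta=0$ it is polynomial in $\delta$, with value $R$ at $\delta=0$. For $\eta=\delta^a$ with a large enough integer $a$, it therefore equals $R+O(\delta)$ coefficientwise. The weights are rational functions of $\delta$, so they are bounded by a power of $1/\delta$ as $\delta\to0$. Take $\delta=n^{-N}$. ∎

## B Proofs for the global optimum

### B.1 The lower bound

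We prove the first inequality of Theorem 1(i) for all $n\ge d\ge2$ and $L\ge0$. Put $m=n-d+1$ and $J=(3^L-1)/2$.

***1. Reducing to one coordinate.*** Let $F$ be a predictor of degree at most $2J+1$. Let $X\in\mathbb R^{d\times n}$ hold the context covariates. Averaging over the query, define $F_i=\mathbb E[F\,x^{(n+1)}_i\mid X,w]$. This is a polynomial of degree at most $2J$ in $(X,w^\top X)$. By Bessel's inequality, the loss is at least $\sum_i\mathbb E(F_i-w_i)^2$. It suffices to bound the term $i=1$, as the same argument applies to the others.

***2. Reducing to one variable.*** Let $X'$ consist of the last $d-1$ rows of $X$. Write the first row as $\alpha^\top X'+t\xi$, where $\xi$ is a unit vector orthogonal to the rows of $X'$ and the sign of $t$ is chosen at random. Then $t$ is symmetric, $t^2\sim\chi_m^2$, and $t$ is independent of $(X',\alpha,\xi,w)$.

Write $w=(w_1,w')$ and $z=w'+w_1\alpha$. The labels are
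$$w^\top X=tw_1\xi+z^\top X'.$$
Condition on $\mathcal F=(X',\alpha,\xi,z)$. Then $t$ and $w_1$ are independent, and $w_1$ is Gaussian with variance $\sigma^2=(1+|\alpha|^2)^{-1}$. Moreover, $F_1$ is a polynomial of degree at most $2J$ in $(t,tw_1)$. Therefore
$$\zeta(t)=\sigma^{-2}\,\mathrm{Cov}(w_1-F_1,\ w_1\mid\mathcal F,t)$$
is a polynomial of degree at most $2J$ with $\zeta(0)=1$. By Cauchy–Schwarz,
$$\mathbb E[(F_1-w_1)^2\mid\mathcal F,t]\ge\sigma^2\zeta(t)^2.$$

***3. Solving the one-variable problem.*** Since $t$ is symmetric, replacing $\zeta$ by its even part does not increase $\mathbb E_t\zeta^2$. The even part is $\pi(t^2/2)$, with $\deg\pi\le J$ and $\pi(0)=1$.

The variable $t^2/2$ has law $\mathrm{Gamma}(m/2)$. Its orthonormal polynomials are normalized Laguerre polynomials, whose squared values at $0$ are $\binom{k+m/2-1}{k}$. Expanding $\pi$ in this basis and applying Cauchy–Schwarz,
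$$1=\pi(0)^2\le\mathbb E\pi^2\cdot\sum_{k=0}^J\binom{k+m/2-1}{k}=\mathbb E\pi^2\cdot\binom{J+m/2}{J}.$$

***4. Averaging.*** Given $X'$, we have $\alpha\sim\mathcal N(0,(X'X'^\top)^{-1})$. By the standard law of a quadratic form in an inverse Wishart matrix, $|\alpha|^2$ is distributed as a ratio $\chi^2_{d-1}/\chi^2_{n-d+2}$ of independent variables. Hence $\mathbb E\sigma^2=(n-d+2)/(n+1)\ge1/d$. Summing over the $d$ coordinates gives
$$\mathrm{OPT}_{\rm poly}(L)\ge\binom{J+m/2}{J}^{-1}\ge\binom{n+3^L}{n}^{-1}.\qquad∎$$

### B.2 The upper bound

Write $D=3^L$. Fix a small $c_0$ and a large $C_0$, both depending only on $d$.

***1. The case $D\le c_0n$.*** We have $\binom{n+D}{n}\le(2en/D)^D\le(n/D)^{2D}$. With $N=3^{-\Delta}D$, Theorem 4 gives
$$\mathrm{OPT}_{\rm block}(L)\le(CD/n)^N\le(D/n)^{N/2}.$$
This proves (i) in this case. Theorem 4 and Section B.1 also give
$$\mathrm{OPT}_{\rm block}(L+\Delta+1)\le(3CD/n)^{3D}\le\big(D/(2en)\big)^D\le\mathrm{OPT}_{\rm poly}(L),$$
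which proves (ii).

***2. The case $c_0n<D\le C_0n$.*** A layer with $A_\ell=0$ does nothing, so $\mathrm{OPT}_{\rm block}$ is nonincreasing in the depth. Apply Case 1 at the largest $L'$ with $3^{L'}\le c_0n$; this $L'$ is at least $\Delta$ when $n\ge n_0$. The loss is at most $e^{-cn}$. This suffices because $\binom{n+D}{n}\le2^{(C_0+1)n}$.

***3. The case $D>C_0n$.*** Let $k=\lfloor\frac12\log_3(D/n)\rfloor$, which is as large as we wish by the choice of $C_0$. Since $\binom{n+D}{n}\le(2eD/n)^n\le e^{Cnk}$, it suffices to reach loss $e^{-cnk}$.

We first precondition with scaled Newton–Schulz steps, in the spirit of Chen and Chow (2014). Start from $(2^{-k}I,I)\in\mathcal C_0$ and use Lemma 2 with $\gamma=0$. Apply $k$ layers of the first update below, and then $j$ layers of the second:
$$T\leftarrow\sqrt6\,\big(I-\tfrac89TST^\top\big)T,\qquad T\leftarrow\tfrac12\big(3I-TST^\top\big)T.$$
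They act on the eigenvalues of $TST^\top$ by $\psi(s)=6s(1-8s/9)^2$ and $\varphi(s)=s(3-s)^2/4$, respectively.

Both maps preserve $[0,1]$. On that interval $\psi(s)\ge\min(5s,2/27)$. The iterates of $\varphi$ converge to $1$ uniformly on $[2/27,1]$. We can thus fix $j=j(d)$ so that the factor $C\rho(1+\rho)^C$ in (7) is at most $1/2$ whenever the spectrum of $S$ lies in $[(4/5)^k,4^k]$.

Now apply Proposition 1, with $N$ the largest power of $3$ not exceeding $c_2nk$. The constant $c_2\le1$ is chosen below. The total depth is
$$k+j+\Delta+\log_3N\le2k+\log_3n\le L.$$
We bound $\mathbb E\|R\|_F^2$ on three events.

*The spectrum lies in $[(4/5)^k,4^k]$.* Here $\|T\|\le C^k$, so (7) gives $\|R\|_F^2\le C^k4^{-N}$.

*We have $\|S\|\le4^k$ and $\lambda_{\min}(S)<\eta:=(4/5)^k$.* Here $\rho\le1$ and $\|T\|\le C^k$, so $\|R\|_F^2\le C^{k+N}$. Some diagonal entry of $S^{-1}$ exceeds $1/(d\eta)$, and $n/(S^{-1})_{ii}\sim\chi_m^2$. For $n\ge2d$ and large $k$, the Chernoff bound shows that this event has probability at most
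$$d\,(edn\eta/m)^{m/2}\le e^{-c_1nk}.$$
Choose $c_2$ so that $C^N\le e^{c_1nk/2}$. The contribution is then at most $C^ke^{-c_1nk/2}$.

*We have $\lambda:=4^{-k}\|S\|>1$.* Each preconditioning layer is cubic, so $\|S\|$, $\|T\|$ and $\rho$ are all at most $(C\lambda)^{C3^k}$. By (7), for large $k$,
$$\|R\|_F^2\le\exp(C3^kN\lambda)\le\exp\big(Ck(3/4)^kn\|S\|\big)\le\exp(n\operatorname{tr}S/8).$$
Since $n\operatorname{tr}S\sim\chi^2_{nd}$, the contribution is at most
$$e^{-n4^k/8}\,\mathbb Ee^{n\operatorname{tr}S/4}=e^{-n4^k/8}\,2^{nd/2}.$$

For $n\ge n_0$ and large $k$, the three contributions sum to at most $e^{-cnk}$. By (5), this completes the proof of Theorem 1. ∎

## C Proofs for the isotropic weights and their basin

### C.1 Proof of Theorem 2

The upper bound follows from (3) and Lemma 4 in Appendix D. For the lower bound, fix any parameter in $\mathcal I$.

***1. Reducing to a scalar polynomial.*** Each $Z_\ell$ equals $Z_0$ multiplied on the left by a matrix that is polynomial in $\frac1nZ_0MZ_0^\top$. Hence the error
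$$\mathcal E=[Z_L]_{d+1,n+1}+w^\top x^{(n+1)}$$
is a polynomial of bounded degree in $(S,w,x^{(n+1)})$.

The label row vanishes at $w=0$, so terms containing some $q_\ell$ have degree at least two in $w$. By the computation of Lemma 1, the part of $\mathcal E$ that is linear in $w$ is $w^\top r(S)x^{(n+1)}$, where
$$r(s)=\prod_{\ell<L}\big(1+p_\ell a_\ell s_\ell(s)\big),\qquad s_0(s)=s,\qquad s_{\ell+1}=s_\ell(1+a_\ell b_\ell s_\ell)^2.$$
Write $r(1+t)=\sum_kr_kt^k$. Then $r_k$ is the coefficient of $w_1(S_{11}-1)^kx_1^{(n+1)}$ in $\mathcal E$. Let $\|\cdot\|_\infty$ be the supremum norm on $\Omega=[1-n^{-1/2},1+n^{-1/2}]$. Lemma 4 gives
$$f\ge c\sum_kn^{-k}r_k^2\ge c\|r\|_\infty^2.$$

***2. One layer at best squares the relative spread.*** The polynomial $s_\ell$ is nonconstant and nonnegative on $\Omega$. So it maps $\Omega$ onto an interval $[(1-\omega_\ell)\mu_\ell,\mu_\ell]$, with $\mu_\ell>0$ and $0<\omega_\ell\le1$. We have $\omega_0\ge n^{-1/2}$, and we claim that $\omega_{\ell+1}\ge c\omega_\ell^2$.

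After division by $\mu_\ell$, the update is $\phi(z)=z(1+bz)^2$ on $[1-\omega_\ell,1]$, for some real $b$. The maximum of $\phi$ there is at most $(1+|b|)^2$. By equivalence of norms on cubics modulo constants, its oscillation is at least
$$c\big(\omega_\ell|\phi'(1)|+\omega_\ell^2|\phi''(1)|\big).$$
The quadratics $\phi'(1)=(1+b)(1+3b)$ and $\phi''(1)=2b(2+3b)$ have no common zero. Hence $|\phi'(1)|+|\phi''(1)|\ge c(1+|b|)^2$ for all $b$, which proves the claim. It follows that $\omega_\ell\ge cn^{-2^\ell/2}$.

***3. Multiplying the factors.*** For every real $a$ we have $\|1+as_\ell\|_\infty\ge\omega_\ell/4$. Indeed, the norm is at least $1/2$ if $|a|\mu_\ell\le1/2$. Otherwise, it is at least half the oscillation $|a|\mu_\ell\omega_\ell$.

For polynomials of bounded degree on an interval, $\|pq\|_\infty\ge c\|p\|_\infty\|q\|_\infty$. This follows by compactness, and an affine change of variable shows that $c$ does not depend on the interval. Therefore
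$$\|r\|_\infty\ge c\prod_{\ell<L}\omega_\ell\ge cn^{-K/2}.\qquad∎$$

### C.2 Proof of Theorem 3

Steps 1–3 show that $\theta^\star$ is isolated among the block parameters whose residual has order at least $K$. Step 4 deduces the theorem.

***1. Local coordinates.*** Let $\Gamma_\ell$ be the value of $T_\ell$ at $S=I$. It is invertible for $\theta$ near $\theta^\star$. Define
$$E_\ell=\Gamma_\ell^{-1}S_\ell\Gamma_\ell^{-\top}-I,\qquad \hat A_\ell=-\Gamma_\ell^\top A_\ell\Gamma_\ell,\qquad \hat B_\ell=\Gamma_{\ell+1}^{-1}B_\ell\Gamma_\ell.$$
From (2), $(I+B_\ell S_\ell A_\ell)\Gamma_\ell=\Gamma_{\ell+1}(I-\hat B_\ell E_\ell\hat A_\ell)$. Thus
$$I+E_{\ell+1}=(I-\hat B_\ell E_\ell\hat A_\ell)(I+E_\ell)(I-\hat B_\ell E_\ell\hat A_\ell)^\top.\tag{11}$$

Put $V_\ell=I-\hat A_\ell^{-1}$ for $\ell\le L-1$ and $D_\ell=\hat B_\ell-I/2$ for $\ell\le L-2$, and set $D_{L-1}=0$. These matrices are continuous in $\theta$ and vanish at $\theta^\star$. Conversely, suppose that they all vanish. The identity $\Gamma_{\ell+1}(I+\hat B_\ell\hat A_\ell)=\Gamma_\ell$ then gives $\Gamma_\ell=(2/3)^\ell I$ for $\ell\le L-1$, and so $\theta=\theta^\star$.

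Sylvester's determinant identity gives
$$\det R_L=\prod_{\ell<L}\det(I+A_\ell S_\ell)=\prod_{\ell<L}\det(-\hat A_\ell)\det(E_\ell+V_\ell).\tag{12}$$

***2. Rescaling.*** Suppose that a sequence of parameters $\theta\ne\theta^\star$ converges to $\theta^\star$, and that all their residuals have order at least $K$. For each of them, let
$$t=\max_\ell\,(\|V_\ell\|+\|D_\ell\|)^{1/2^\ell}>0.$$
Then $t\to0$. Along a subsequence, $t^{-2^\ell}V_\ell\to\bar V_\ell$ and $t^{-2^\ell}D_\ell\to\bar D_\ell$, and these limits are not all zero.

Substitute $S=I+tG$, with $G$ symmetric. Expanding (11) shows by induction that $t^{-2^\ell}E_\ell$ converges coefficientwise to a polynomial matrix $H_\ell(G)$, where
$$H_0=G,\qquad H_{\ell+1}=-\tfrac34H_\ell^2-F_\ell H_\ell-H_\ell F_\ell^\top,\qquad F_\ell=\bar D_\ell+\tfrac12\bar V_\ell^\top.\tag{13}$$
The highest-degree part of $H_\ell$ is $\kappa_\ell G^{2^\ell}$, where $\kappa_0=1$ and $\kappa_{\ell+1}=-\frac34\kappa_\ell^2$.

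***3. Factoring the determinant.*** Each $\det R_L$ in the sequence has order at least $dK$. By (12), the limit $\prod_\ell\det(H_\ell+\bar V_\ell)$ has no monomial of degree below $dK$. Its degree is $\sum_\ell d2^\ell=dK$, so it is homogeneous. Every factor of a nonzero homogeneous polynomial is homogeneous. Hence
$$\det(H_\ell+\bar V_\ell)=\det(\kappa_\ell G^{2^\ell}),\qquad 0\le\ell<L.\tag{14}$$

For $\ell=0$, substitute $G=H^2$. Lemma 3 in Appendix D gives $\bar V_0=0$.

Now let $\ell\ge1$, and suppose that $F_0=\dots=F_{\ell-2}=0$. Then $H_{\ell-1}=\kappa_{\ell-1}G^{2^{\ell-1}}$, whose range contains an open set of symmetric matrices. By (13) and (14), the polynomial identity
$$\det\big(-\tfrac34H^2-F_{\ell-1}H-HF_{\ell-1}^\top+\bar V_\ell\big)=\det\big(-\tfrac34H^2\big)$$
holds on that open set, and so for all symmetric $H$. Lemma 3 gives $F_{\ell-1}=\bar V_\ell=0$.

By induction, all $\bar V_\ell$ and $F_\ell$ vanish, and hence so do all $\bar D_\ell$. This contradicts Step 2.

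***4. From isolation to a barrier.*** Choose a closed ball $\mathcal U$ around $\theta^\star$ in which no other parameter has order at least $K$. Let $R^{(k)}_\theta$ be the part of $R_L$ that is homogeneous of degree $k$ in $S-I$, and let $|\cdot|$ be the Euclidean norm of the coefficients.

The continuous function $\sum_{k<K}|R_\theta^{(k)}|^2$ is positive on $\mathcal U\setminus\{\theta^\star\}$. By (3), $\sum_{k\le K}|R_\theta^{(k)}|^2$ is positive on all of $\mathcal U$. Compactness and Lemma 4 give (4). They also give $f=\Omega(n^{1-K})$ on every fixed compact subset of $\mathcal U\setminus\{\theta^\star\}$.

For large $n$, a minimizer $\theta_n$ of $f$ over $\mathcal U$ is therefore interior, and $\theta_n\to\theta^\star$. This proves (i). Gradient flow is continuous and does not increase $f$, so it cannot reach $\partial\mathcal U$ from the set in (ii). This proves (ii).

For (iii), minimize $f$ over $\mathcal S\cap\mathcal U$. By (4), the minimizer is not on $\partial\mathcal U$, so the gradient there is orthogonal to $\mathcal S$. Now use rotational symmetry, as Ahn et al. do. The loss is unchanged when all $A_\ell,B_\ell$ are conjugated by one orthogonal matrix. At a point of $\mathcal S$, each block of the gradient therefore commutes with every orthogonal matrix, and so is a multiple of $I$. The gradient thus lies in $\mathcal S$ and is orthogonal to $\mathcal S$, so it vanishes. ∎

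## D Auxiliary lemmas

### D.1 Proof of Lemma 1

Replace the zero in $Z_0$ by $w^\top x^{(n+1)}$. This entry never enters an update: the mask removes its token as a key and as a value, and $Q_\ell$ ignores the label of a query. The replacement therefore just adds $w^\top x^{(n+1)}$ to the output entry, which becomes the error.

Let $X_\ell$ be the first $d$ rows of the modified $Z_\ell$, and let $Y_\ell$ be its last row. They satisfy
$$X_{\ell+1}=X_\ell+\tfrac1nB_\ell X_\ell MX_\ell^\top A_\ell X_\ell,\qquad Y_{\ell+1}=Y_\ell+\tfrac1nY_\ell MX_\ell^\top A_\ell X_\ell.$$
Since $\frac1nX_0MX_0^\top=S$, induction gives $X_\ell=T_\ell X_0$ and $Y_\ell=w^\top R_\ell X_0$. Hence $f=\mathbb E(w^\top R_Lx^{(n+1)})^2=\mathbb E\|R_L\|_F^2$. ∎

### D.2 Rigidity of a determinant

**Lemma 3.** *Let $F,V\in\mathbb R^{d\times d}$. If $\det(H^2+FH+HF^\top+V)=\det(H^2)$ for all symmetric $H$, then $F=V=0$.*

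*Proof.* For invertible $H$, multiply the matrix on both sides by $W=H^{-1}$. By continuity,
$$\det(I+WF+F^\top W+WVW)=1\qquad\text{for all symmetric }W.$$
The terms linear in $W$ give $\operatorname{tr}(W(F+F^\top))=0$, so $F$ is skew-symmetric. Then $WF-FW$ is symmetric and traceless, and the quadratic terms give
$$\operatorname{tr}(VW^2)=\tfrac12\|WF-FW\|_F^2.$$
Taking $W=I$ gives $\operatorname{tr}V=0$. Taking $W=uu^\top$ for a unit vector $u$ gives $u^\top Vu=|Fu|^2$. Summing over an orthonormal basis shows that $F=0$, and so $V$ is skew-symmetric.

Finally, $W=I$ gives $\det(I+V)=1$. If the nonzero eigenvalues of $V$ are $\pm i\lambda_k$, this determinant equals $\prod_k(1+\lambda_k^2)$. Hence $V=0$. ∎

### D.3 Loss and order of vanishing

**Lemma 4.** *Fix $d$ and a degree bound. Let $F$ be a polynomial in $(S,w,x^{(n+1)})$ within this bound. Let $F^{(k)}$ be its part that is homogeneous of degree $k$ in $S-I$, with coefficient norm $|F^{(k)}|$. There are $c,C,n_0>0$, independent of $F$, such that for all $n\ge n_0$,*
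$$c\sum_kn^{-k}|F^{(k)}|^2\le\mathbb EF^2\le C\sum_kn^{-k}|F^{(k)}|^2.$$

*Proof.* Put $G_n=\sqrt n(S-I)$. Regarded as a polynomial in $(G_n,w,x^{(n+1)})$, $F$ has squared coefficient norm $\sum_kn^{-k}|F^{(k)}|^2$.

The upper-triangular entries of $G_n$ converge, with all moments, to independent nondegenerate Gaussians. They are independent of $w$ and $x^{(n+1)}$. The Gram matrix of the monomials of bounded degree therefore converges to a positive definite matrix. For large $n$, its eigenvalues lie in a fixed interval $[c,C]$ with $c>0$. ∎
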